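\documentclass[a4paper,11pt]{article}
\usepackage[textwidth=151mm,hcentering,vmargin={24mm,32mm}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,parsep=3pt}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\mm}{\mathbf m}
\newcommand{\nn}{\mathbf n}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\GMSC}{\mathrm{GMSC}}
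\newcommand{\FCMPA}{\mathrm{FCMPA}}
\newcommand{\GNNF}{\mathrm{GNN[F]}}
\newcommand{\AF}{\mathrm{AF}}
\newcommand{\lab}{\mathrm{lab}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cl}{\mathrm{cl}}

\title{Forgetful graph neural networks that converge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We show that a forgetful recurrent graph neural network over floats that converges on all finite directed graphs can only define a property of monadic second-order logic MSO. The properties so defined are exactly those that lie, together with their complements, on the second level of the alternation-free graded $\mu$-calculus. Every such network converges within linearly many rounds, and it also converges on infinite graphs. Whether a forgetful network converges is decidable.
\end{abstract}

\section{Introduction}

A recurrent graph neural network (GNN) applies one message passing layer to a labeled graph over and over, and a common way of reading its answer is to wait until the feature vectors stop changing. The network is forgetful if the new vector of a node is computed from the label of the node and the vectors of its neighbours, but not from its own old vector. The update rule of Scarselli et al.\ \cite{scarselli} has this form. Ahvonen, Heiman and Kuusisto \cite{ahk} use forgetful finite automata with a fixed point accepting condition to evaluate formulae of monadic second-order logic ($\MSO$) on trees, and thereby to translate $\MSO$-properties into GNNs over floating-point numbers ($\GNNF$s).

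In this paper, we ask the converse question: \emph{can a forgetful $\GNNF$ that always converges compute anything outside $\MSO$?} Neither assumption suffices alone to keep a network within $\MSO$, because synchronous rounds make it possible to compare the lengths of paths. We show that together they do. In fact, we obtain an exact characterization, with no background logic, by a fragment of the alternation-free graded $\mu$-calculus. The carefree automata of \cite{ahk} turn out to capture a strictly smaller class, the Boolean closure of the graded $\mu$-fragment. The proof goes through a gap theorem: on graphs with $n$ nodes, the worst-case convergence time of a forgetful $\GNNF$ is $O(1)$, $\Theta(n)$ or infinite, and one can decide which.

Recurrent $\GNNF$s were characterized in \cite{ahkl} by the graded modal substitution calculus ($\GMSC$), which is not contained in $\MSO$. Real-valued networks with a halting condition express the whole graded $\mu$-calculus \cite{bollen}; see \cite{survey} for a survey. Reiter \cite{reiter} captured the $\mu$-fragment by automata that are quasi-acyclic and asynchronous. Forgetful automata are due to Kuusisto and Reiter \cite{kr}. For acceptance by a single visit to an accepting state, they showed that these automata exceed $\MSO$ on trees and have a decidable emptiness problem. The work closest to ours is that of Bonet \cite{bonet}, who reduces certain convergent GNNs with set-based aggregation to finite dynamical systems. In our terms these systems are forgetful automata that converge on all finite graphs. He translates them into inflationary fixed-point logic if the states only move upwards in some order, and into Boolean combinations of reachability and safety formulae if the transitions are monotone as well. Without an order, his bound on the convergence time is exponential in $n$. Our results need neither order nor monotonicity, allow counting, and replace the exponential bound by a linear one.

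The results also delimit Theorem~3.5 of \cite{ahk}, which asserts that every $\MSO$-formula has a carefree automaton over rooted trees. This is true over finite trees, but it fails if infinite trees are allowed (Proposition~\ref{prop:sep}). Theorem~\ref{thm:carefree} says for which formulae it then holds. The comparison of reals and $\GMSC$ that is derived from it in \cite{ahk} has an independent proof in \cite{ahkl}.

\section{Preliminaries}

We write $\cP(S)$ for the power set of $S$ and $\cM(S)$ for the set of finite \textbf{multisets} over $S$, displayed with double brackets. The multiset $\mm_{|k}$ results from $\mm$ by lowering all multiplicities above $k$ to $k$. A function $h$ on multisets is \textbf{$k$-bounded}, where $k\geq1$, if always $h(\mm)=h(\mm_{|k})$. It is \textbf{bounded} if this holds for some $k$.

Fix a finite set $\Sigma$ of \textbf{labels}. In connection with logics, $\Sigma=\cP(\Pi)$ for a finite set $\Pi$ of proposition symbols. A \textbf{model} is a directed graph $M=(W,R,V)$ with a labeling $V\colon W\to\Sigma$. Models may be infinite, but each node has only finitely many successors. A \textbf{node property} is a class of pointed models $(M,v)$.

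A \textbf{tree} is a model in which every node is reached from the root by exactly one walk. We let $T_v$ denote the subtree of $T$ at $v$, and $T_{\leq t}$ the \textbf{$t$-prefix} of $T$, formed by the nodes of depth at most $t$. The tree with root label $a$ and immediate subtrees $U_1,\dots,U_r$ is $a(U_1,\dots,U_r)$. The automata and formulae below do not distinguish a pointed model from its unraveling, so we may view the properties they define over all models as sets of trees.

\subsection{Forgetful automata and graph neural networks}

A \textbf{forgetful automaton} is a tuple $\cA=(Q,\pi,(\delta_a)_{a\in\Sigma},F)$, where $Q$ is a finite set of states, $\pi\colon\Sigma\to Q$ is an initialization function, each $\delta_a\colon\cM(Q)\to Q$ is a bounded transition function, and $F\subseteq Q$. The state of a node $v$ in round $t$ is $g_t(v)$, where
\[
 g_0(v)=\pi(V(v)),\qquad g_{t+1}(v)=\delta_{V(v)}(\ms{g_t(u)\mid (v,u)\in R}).
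\]
It depends only on the $t$-prefix of the unraveling at $v$. The \textbf{verdict} of $v$ in round $t$ is the truth value of $g_t(v)\in F$. In \cite{ahk} these devices are called forgetful bounded $\FCMPA$s; in a general \textbf{bounded $\FCMPA$}, the function $\delta_a$ also receives $g_t(v)$. A forgetful automaton is \textbf{carefree} if no node of any model ever returns to a state that it has left.

A $\GNNF$ \cite{ahkl} is a bounded $\FCMPA$ whose states are vectors of floats and whose transitions have the form $\mathrm{COM}(x,\mathrm{AGG}(\mm))$ with $\mathrm{AGG}$ bounded. It is \textbf{forgetful} if the label is kept in some fixed coordinates and $\mathrm{COM}$ reads no other coordinates of $x$. Such a network is a forgetful automaton. Conversely, it can simulate any forgetful automaton round by round: $\mathrm{AGG}$ outputs a code of $\mm_{|k}$, and $\mathrm{COM}$ applies $\delta_a$. We therefore work with automata.

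\subsection{Logics}

The formula $\Diamond_{\geq j}\theta$ says that at least $j$ successors satisfy $\theta$. Its dual $\Box_{<j}\theta$ says that fewer than $j$ successors falsify $\theta$. A \textbf{system} over a finite set $\cX$ of variables has an equation $X=\psi_X$ for each $X\in\cX$. Here $\psi_X$ is a positive Boolean combination of proposition symbols, negated proposition symbols and formulae $\Diamond_{\geq j}\theta$ and $\Box_{<j}\theta$, where $\theta$ is a positive Boolean combination of variables. The constants $\top$ and $\bot$ count as positive combinations.

The right-hand sides induce bounded functions $\alpha_a\colon\cM(\cP(\cX))\to\cP(\cX)$. These are \textbf{monotone}: enlarging an element of the multiset can only enlarge the value. The \textbf{approximants}
\[
 x^0(v)=\emptyset,\qquad x^{s+1}(v)=\alpha_{V(v)}(\ms{x^s(u)\mid(v,u)\in R})
\]
increase to a limit $x(v)$, which by finite branching is the least fixed point of the system. The variable $X$ \textbf{defines} the property $X\in x(v)$.

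We let $\AF_1$ denote the class of properties defined by variables of systems. This is the \textbf{graded $\mu$-fragment} in equational form. The class $\AF_2$ is obtained by allowing systems to use $\AF_1$-properties as additional proposition symbols. By the usual elimination of simultaneous fixed points \cite{an}, both classes are contained in the alternation-free fragment of the graded $\mu$-calculus \cite{ksv}, and hence in $\MSO$.

A $\GMSC$-program \cite{ahkl} has two rules for each variable. The first gives its value in round $0$, and the second gives its value in round $t+1$ in terms of the values in round $t$. We call a program \textbf{forgetful} if the first rules are Boolean combinations of proposition symbols, and the second rules are Boolean combinations of proposition symbols and formulae $\Diamond_{\geq j}\theta$, where $\theta$ is a Boolean combination of proposition symbols and variables. Such a program is a succinct description of a forgetful automaton. A state consists of a label and a set of variables, and it belongs to $F$ if it contains one of the appointed variables of the program.

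\subsection{Notions on convergence}

Let $\cK$ be a class of models. An automaton \textbf{converges} on $\cK$ if, at each node of each model in $\cK$, the state is eventually constant. In the terminology of \cite{ahk}, each node is then fixed point accepted or fixed point rejected. The automaton \textbf{stabilizes} on $\cK$ if the verdict is eventually constant at each such node, which is a weaker requirement. In both cases it \textbf{defines}, over $\cK$, the property that the eventual verdict is positive. Carefree automata converge on all models.

To treat both notions at once, we consider an \textbf{output map} $o$ on $Q$, such as the identity or the characteristic function of $F$. The \textbf{settling time} $\tau(n)$ is the least $t$ such that $o(g_s(v))=o(g_t(v))$ for all $s\geq t$ and all nodes $v$ of all models with at most $n$ nodes. If there is no such $t$, then $\tau(n)=\infty$.

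\section{Characterizing convergent forgetful automata}

We first state the results. The main theorem is the following.

\begin{theorem}\label{thm:main}
Let $\cK$ be the class of all finite models or the class of all models. For every node property $P$, the following are equivalent over $\cK$.
\begin{enumerate}
\item $P$ is defined by a forgetful automaton that converges on $\cK$.
\item $P$ is defined by a forgetful automaton that stabilizes on $\cK$.
\item Both $P$ and its complement are in $\AF_2$.
\end{enumerate}
In particular, every such property is definable in $\MSO$.
\end{theorem}

\begin{theorem}\label{thm:carefree}
Carefree automata define exactly the Boolean combinations of $\AF_1$-properties.
\end{theorem}

The other two theorems concern the dynamics of the automata.

\begin{theorem}\label{thm:gap}
For every forgetful automaton and output map, either $\tau(n)=O(1)$, or $\tau(n)=\Theta(n)$, or $\tau(n)=\infty$ for all large $n$. It is decidable which case holds. In the first two cases, the output is eventually constant also at every node of every infinite model.
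\end{theorem}

\begin{theorem}\label{thm:complexity}
Deciding whether a forgetful $\GMSC$-program converges on all finite models is $\mathrm{EXPSPACE}$-complete, and so is deciding whether it stabilizes on them. For general bounded $\FCMPA$s both problems are undecidable.
\end{theorem}

Section~\ref{sec:aux} contains three lemmas on writing formulae. Theorems~\ref{thm:gap} and~\ref{thm:complexity} are proved in Section~\ref{sec:time}, where the key step is Lemma~\ref{lem:late}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:logic} from Lemmas~\ref{lem:index}, \ref{lem:unique} and~\ref{lem:prune}. Theorem~\ref{thm:carefree} and the separating examples are in Section~\ref{sec:carefree}.

\subsection{An informal strategy}

A forgetful automaton may pass through a state only in sparse and irregular rounds, and it may use coincidences between such rounds to compare lengths. We show that a convergent automaton gains nothing from this.
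\begin{itemize}
\item If a state occurs infinitely often, or late in a finite model, then it occurs \emph{periodically} in some other finite model. We apply this to an automaton whose states record two consecutive rounds. A single late change of the output then produces a finite model on which the output changes forever.
\item The same fact lets us replace the side subtrees of a context by periodic ones. Timing then plays no role, and the property has only finitely many Myhill--Nerode classes.
\item The classes of the subtrees of a tree satisfy local equations, which may have many solutions. We single out the right solution by $\AF_1$-tests. If two solutions passed the tests, we could splice together a tree on which the automaton does not stabilize.
\item To return from formulae to automata, we use the power set construction of \cite{ahk}, but discard in each round all guesses that are not minimal.
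\end{itemize}

\subsection{Notions on automata and algebras}

Replacing $Q$ by $\Sigma\times Q$ if necessary, we assume that each state $q$ of an automaton carries a label $\lab(q)$, and that $\pi(a)$ and all values of $\delta_a$ carry the label $a$. We put $\iota(q)=\pi(\lab(q))$. We let $k$ denote a common bound of the functions $\delta_a$.

For $X\subseteq Q$, let $\Delta(X)=\{\delta_a(\mm)\mid a\in\Sigma,\ \mm\in\cM(X)\}$, as in the emptiness test of \cite{kr}. For $Z\subseteq Q\times Q$ we define $\Delta(Z)$ in the same way, applying $\delta_a$ to both coordinates with the same $a$. The operator $\Delta$ is monotone. In both cases it suffices to use multisets with multiplicities at most $k$. Since every map from a finite set to itself has an idempotent power, we can fix $N\geq1$ such that
\begin{equation}\label{eq:N}
 \Delta^{iN}(Z)=\Delta^N(Z)\quad\text{for all } Z\subseteq Q\times Q\text{ and } i\geq1.
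\end{equation}
Let $X^\iota=\{(q,\iota(q))\mid q\in X\}$. We call $X\subseteq Q$ a \textbf{loop of length $\ell\geq1$} if $(q,q)\in\Delta^\ell(X^\iota)$ for all $q\in X$. Intuitively, each $q\in X$ is then computed by some tree of depth at most $\ell$ in two ways: when the nodes of depth $\ell$ hold their initial states, and when they hold suitable states from $X$.

An \textbf{algebra} is a finite non-empty set $H$ with bounded functions $\eta_a\colon\cM(H)\to H$ for $a\in\Sigma$. The set $H\times H$ is then an algebra coordinatewise. A \textbf{homomorphism} is a map $f$ from trees to $H$ such that
\[
 f(a(U_1,\dots,U_r))=\eta_a(\ms{f(U_1),\dots,f(U_r)}).
\]
A map $\rho$ from the nodes of a tree to $H$ is \textbf{consistent} if $\rho(v)=\eta_{V(v)}(\ms{\rho(u)\mid(v,u)\in R})$ for all $v$. The map $v\mapsto f(T_v)$ is consistent, but an infinite tree $T$ may have other consistent maps as well. Finally, $f$ is \textbf{guessable} if there are maps $f_0,f_1,\dots$ from trees to $H$ such that $f_t(T)$ depends only on $T_{\leq t}$, and for each $T$ we have $f_t(T)=f(T)$ for all large $t$.

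\subsection{Auxiliary results}\label{sec:aux}

For a function $\eta$ on $\cM(H)$, we define the function $\eta^+$ on $\cM(\cP(H))$ by
\[
 \eta^+(\ms{S_1,\dots,S_r})=\{\eta(\ms{h_1,\dots,h_r})\mid h_1\in S_1,\dots,h_r\in S_r\}.
\]
The following bound is from the proof of Lemma~3.4 in \cite{ahk}.

\begin{lemma}\label{lem:power}
If $H$ is finite and $\eta$ is $k$-bounded, then $\eta^+$ is $k|H|$-bounded.
\end{lemma}
\begin{proof}
Suppose that $S$ occurs at least $k|H|$ times, and add one more copy of it. In any choice for the old multiset, some $h$ is chosen from at least $k$ copies of $S$, and we may choose $h$ from the new copy. In any choice for the new multiset, some $h$ is chosen from more than $k$ copies of $S$, and we may drop one of them. Neither step changes the value of $\eta$.
\end{proof}

The next lemma is a version of the well-known normal form for monotone monadic first-order conditions. We include a proof.

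\begin{lemma}\label{lem:onestep}
Let $\cC\subseteq\cM(\cP(\cX))$ have a bounded characteristic function and be closed under enlarging elements. Then some positive Boolean combination of formulae $\Diamond_{\geq j}\theta$ and $\Box_{<j}\theta$, with each $\theta$ positive, holds at a node if and only if the sets of variables true at its successors form a multiset in $\cC$.
\end{lemma}
\begin{proof}
Let $b$ be a bound. Let $\cU$ range over the upward closed subsets of $\cP(\cX)$, let $\overline{\cU}$ be the complement of $\cU$, and let $\theta_\cU$ be a positive formula describing $\cU$. We write $\nn(\cU)$ for the number of elements of $\nn$ in $\cU$. Take $\mm\in\cC$ with multiplicities at most $b$, and let $B$ be the set of its elements of multiplicity $b$. Consider the following conditions on a multiset $\nn$:
\[
 \nn(\cU)\geq\mm(\cU)\text{ for all }\cU,\qquad
 \nn(\overline{\cU})\leq\mm(\overline{\cU})\text{ for all }\cU\supseteq B.
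\]
They are expressed by a conjunction $\chi_\mm$ of formulae $\Diamond_{\geq\mm(\cU)}\theta_\cU$ and $\Box_{<\mm(\overline{\cU})+1}\theta_\cU$. We claim that the disjunction of the finitely many $\chi_\mm$ is as required. Each $\nn\in\cC$ satisfies $\chi_\mm$ for $\mm=\nn_{|b}$.

Conversely, let $\nn$ satisfy $\chi_\mm$. Then $|\nn|\geq|\mm|$, and we pad $\mm$ with $|\nn|-|\mm|$ jokers. An element of $\mm$ may be matched with any superset of it in $\nn$, and a joker with any element of $\nn$ that contains a member of $B$. The possible partners of a collection of elements and jokers are the elements of $\nn$ in the upward closed set $\cU$ that the collection generates. If there is no joker, the size of the collection is at most $\mm(\cU)\leq\nn(\cU)$. Otherwise $\cU\supseteq B$, and the size is at most $|\nn|-\mm(\overline{\cU})\leq\nn(\cU)$. By Hall's theorem there is a perfect matching. Replace each joker by a member of $B$ contained in its partner. The resulting multiset is in $\cC$ by boundedness, and $\nn$ arises from it by enlarging elements.
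\end{proof}

Let $(\Theta_h)_{h\in H}$ be sets of trees. A consistent map $\rho$ on $T$ \textbf{avoids} $\Theta$ if $T_v\notin\Theta_{\rho(v)}$ for all nodes $v$.

\begin{lemma}\label{lem:avoid}
For every algebra $H$ there is a system with variables $(Y_h)_{h\in H}$, using the sets $\Theta_h$ as proposition symbols, in which $Y_h$ defines the set of trees that have no consistent map avoiding $\Theta$ with the value $h$ at the root.
\end{lemma}
\begin{proof}
Let $S_u$ be the set of those $h'$ for which $Y_{h'}$ is false at $u$. The equation for $Y_h$ says that $\Theta_h$ holds at the current node $v$, or $h\notin\eta^+_{V(v)}(\ms{S_u\mid(v,u)\in R})$. By Lemmas~\ref{lem:power} and~\ref{lem:onestep} and a case distinction on $V(v)$, it can be written in the required form.

The sets described in the lemma satisfy these equations, so they contain the least fixed point. Conversely, suppose that $Y_h$ is false at the root in the least fixed point. The equations then let us choose, from the root downwards, a consistent map $\rho$ with root value $h$ such that $Y_{\rho(v)}$ is false at each $v$. This map avoids $\Theta$.
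\end{proof}

\subsection{Bounding the convergence time}\label{sec:time}

We first show that loops can be realized in finite models.

\begin{lemma}\label{lem:loop}
Let $X$ be a loop of length $\ell$ and let $q\in\Delta^j(X)$. Then some model with at most $k(\ell+j)|Q|^2$ nodes has a node that is in the state $q$ in all of the rounds $j+\ell,\ j+2\ell,\dots$.
\end{lemma}
\begin{proof}
Let $Z_i=\Delta^i(X^\iota)$. We build layers $1,\dots,\ell$. For $i<\ell$, layer $i$ has $k$ nodes for each pair in $Z_i$. Layer $\ell$ has $k$ nodes for each pair $(r,r)$ with $r\in X$; these pairs belong to $Z_\ell$. Layer $\ell$ also serves as layer $0$, and in that role the nodes for $(r,r)$ stand for the pair $(r,\iota(r))\in Z_0$. For a node of layer $i\geq1$ that stands for $z$, choose a label $a$ and a multiset over $Z_{i-1}$, with multiplicities at most $k$, that witness $z\in\Delta(Z_{i-1})$. Give the node the label $a$ and the corresponding successors in layer $i-1$.

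Suppose that in some round each node of layer $i-1$ is in the state given by the first coordinate of its pair. Since the automaton is forgetful, the same holds for layer $i$ one round later. This is equally true of second coordinates. A node for $(r,r)$ in layer $\ell$ has the label $\lab(r)$, so in round $0$ layer $0$ holds its second coordinates. Hence in round $\ell$ the nodes for $(r,r)$ are in the state $r$, which means that layer $0$ now holds its first coordinates. By induction it does so in the rounds $2\ell,3\ell,\dots$ as well.

Finally, add $j$ new layers on top of layer $\ell$ in the same manner, the $i$th of which has $k$ nodes for each state in $\Delta^i(X)$. A node for $q$ in the topmost layer is as required.
\end{proof}

The following lemma shows that all late states come from loops.

\begin{lemma}\label{lem:late}
Let $v$ be a node of a model $M$, let $q\in Q$ and let $0\leq j<N$. Suppose that
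\begin{enumerate}[label=(\alph*)]
\item $g_t(v)=q$ for infinitely many $t\equiv j\pmod N$, or
\item $M$ has $n$ nodes and $g_t(v)=q$ for some $t\equiv j\pmod N$ with $t\geq N|Q|^2n$.
\end{enumerate}
Then $q\in\Delta^j(X)$ for some loop $X$ of length $N$.
\end{lemma}
\begin{proof}
We order the maps $S\colon W\to\cP(Q)$ by pointwise inclusion and define the monotone operator
\[
 \Phi(S)(u)=\delta^+_{V(u)}(\ms{S(u')\mid(u,u')\in R}).
\]
For $X\subseteq Q$, let $S_X(u)=\{r\in X\mid\lab(r)=V(u)\}$. Two facts follow by induction on $t$.
\begin{enumerate}[label=(\roman*)]
\item If $g_s(u')\in S(u')$ for all endpoints $u'$ of walks of length $t$ from $u$, then $g_{s+t}(u)\in\Phi^t(S)(u)$.
\item If $r\in\Phi^t(S_X)(u)$, then $r\in\Delta^t(X)$ and $(r,g_t(u))\in\Delta^t(X^\iota)$.
\end{enumerate}
By (ii) and \eqref{eq:N}, a set $X$ is a loop of length $N$ provided that for each $r\in X$ there are a node $u$ and a number $i\geq1$ with
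\begin{equation}\label{eq:self}
 r=g_{iN}(u)\in\Phi^{iN}(S_X)(u).
\end{equation}

Assume (a). Let $X$ be the set of states that some node takes in infinitely many rounds divisible by $N$. For each node $u'$ we have $g_{sN}(u')\in S_X(u')$ for all large $s$. There are only finitely many walks of a given length from a given node. So (i) yields, for all $u$ and $t$,
\[
 g_{sN+t}(u)\in\Phi^t(S_X)(u)\quad\text{for all large }s.
\]
Taking $u=v$ and $t=j$, we get $q\in\Delta^j(X)$ from (ii). Now let $r\in X$, with $u$ a witnessing node, and fix $i\geq1$ with $g_{iN}(u)=r$. Taking $t=iN$ and a large $s$ with $g_{sN+t}(u)=r$, we get \eqref{eq:self}.

Assume (b), and let $L=n|Q|$. The sets $X_s=\{g_{iN}(u)\mid u\in W,\ i\geq s\}$ are non-empty and decrease with $s$. Hence $X_s=X_{s+L}$ for some $s\leq(|Q|-1)L$. Let $X=X_s$. The round $t$ equals $iN+j$ for some $i\geq s$, so $q\in\Delta^j(X)$.

To see that $X$ is a loop, put $S_0=S_X$ and $S_{i+1}=S_X\cap\Phi^N(S_i)$. This sequence decreases, and $\sum_u|S_0(u)|\leq L$. It is therefore constant from the index $L$ on. By induction on $i$ we have $S_i\subseteq\Phi^{iN}(S_X)$. By induction and (i), we also have $g_{iN}(u)\in S_{i-s}(u)$ for all $u$ and all $i\geq s$. Each $r\in X=X_{s+L}$ is of the form $g_{iN}(u)$ with $i\geq s+L$. Thus
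\[
 r\in S_{i-s}(u)=S_i(u)\subseteq\Phi^{iN}(S_X)(u),
\]
which is \eqref{eq:self}.
\end{proof}

Call a state \textbf{recurrent} if some node of some model takes it infinitely often. By the two lemmas, $q$ is recurrent if and only if $q\in\Delta^j(X)$ for some $j$ and some loop $X$ of some length $\ell$. We may require $\ell,j\leq2^{|Q|^2}$, since an orbit of $\Delta$ contains at most that many sets. A recurrent state therefore recurs in a model with at most $k\cdot2^{O(|Q|^2)}$ nodes. Moreover, recurrence can be tested in space polynomial in $|Q|$ and $\log k$, in addition to the space needed to evaluate the functions $\delta_a$. Indeed, we can try all $X$, $\ell$ and $j$, and compute $\Delta$ by running through all labels and all multisets with multiplicities at most $k$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $\cA$ be the automaton. We define a forgetful automaton $\cB$ with the labels $\Sigma\times Q$ and the states $(Q\times Q)\cup\{\mathrm{err}\}$, to which labels are then attached as usual. A node with the label $(a,r)$ starts in the state $(\pi(a),r)$. If its successors are in the states $(q_1,q_1'),\dots,(q_m,q_m')$ and $r=\delta_a(\ms{\iota(q_1),\dots,\iota(q_m)})$, it moves to
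\[
 \bigl(\delta_a(\ms{q_1,\dots,q_m}),\ \delta_a(\ms{q_1',\dots,q_m'})\bigr).
\]
In all other cases it moves to $\mathrm{err}$.

Let $g_t$ refer to the run of $\cA$ on the first components of the labels. Call a node $u$ correct if the second component of its label is $g_1(u)$. If all nodes reachable from $v$ are correct, then $\cB$ is in the state $(g_t(v),g_{t+1}(v))$ at $v$ in each round $t$. Otherwise it is in the state $\mathrm{err}$ at $v$ in all large rounds. Call a pair $(q,q')$ a \textbf{change} if $o(q)\neq o(q')$.

Suppose that some change is a recurrent state of $\cB$. Then it recurs at a node of a finite model. All nodes reachable from that node are correct, so the output of $\cA$ changes there infinitely often. Hence $\tau(n)=\infty$ for all large $n$.

Suppose that no change is recurrent. Every model can be labeled correctly, so the output of $\cA$ is eventually constant at every node of every model. By Lemmas~\ref{lem:late}(b) and~\ref{lem:loop} applied to $\cB$, there is a constant $c$ such that, in a model with $n$ nodes, every state of $\cB$ that occurs in a round $t\geq cn$ is recurrent. Hence $\tau(n)\leq cn$.

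For the lower bound, let $Z_t$ be the set of all pairs $(g_t(v),g_{t+1}(v))$ in all pointed models. The pairs in $Z_0$ are realized in trees of depth at most one, and clearly $Z_{t+1}\subseteq\Delta(Z_t)$. If a model realizes each pair in $Z_t$ at $k$ nodes, then by adding at most $k|Q|^2$ nodes we realize, one round later, each pair in $\Delta(Z_t)$ at $k$ nodes. Thus $Z_{t+1}=\Delta(Z_t)$, and all of $Z_t$ is realized in a model with $O(t+1)$ nodes. In particular, the set of those $t$ for which $Z_t$ contains a change is ultimately periodic. If it is finite, then $\tau(n)=O(1)$. If it is infinite, its gaps are bounded, and so $\tau(n)=\Omega(n)$.

The three cases can be told apart by testing the changes for recurrence and computing the orbit of $Z_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
The automaton described by a program, and the corresponding $\cB$, have exponentially many states. The recurrence test therefore runs in exponential space.

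For hardness, fix a deterministic one-tape machine that decides an $\mathrm{EXPSPACE}$-complete language in exponential space. Modify it so that after rejecting it keeps its configuration, and after accepting it alternates between two new control states without moving. On a given input, its configurations are cyclic words $c_t\colon\Z/2^m\Z\to\Gamma$, where $m\geq2$ is polynomial in the input length and the fixed alphabet $\Gamma$ also records the head and the control state. The symbol $c_{t+1}(i)$ is a fixed function of $c_t(i-1)$, $c_t(i)$ and $c_t(i+1)$.

We use $m$ proposition symbols to give each node $v$ a position $i(v)$. Call $v$ well-formed if it has exactly three successors and their positions are $i(v)-1$, $i(v)$ and $i(v)+1$. The program has a variable $X_\gamma$ for each $\gamma\in\Gamma$. It holds in round $0$ if $c_0(i(v))=\gamma$. It holds in a later round if $v$ is well-formed and the variables of its three successors yield $\gamma$. A diamond can single out each of these successors by its position modulo $4$, and then read a bit of its position or one of its variables. So this is a forgetful program of polynomial size. We appoint the variables whose symbols contain the first of the two new control states.

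If all nodes at distance less than $t$ from $v$ are well-formed, then in round $t$ the node $v$ satisfies just the variable for $c_t(i(v))$. Otherwise it satisfies no variable. If the machine rejects, the program thus converges on all models. If it accepts, the program does not stabilize on the model $\Z/2^m\Z$ with edges from $i$ to $i-1$, $i$ and $i+1$. As $\mathrm{EXPSPACE}$ is closed under complement, both problems are hard.

Finally, consider $1$-bounded $\FCMPA$s whose state diagrams have no cycles other than self-loops. By Theorem~9 of \cite{kr}, it is undecidable whether such an automaton visits an accepting state in some finite model. Add a bit that flips in every round after such a visit, and let this bit be the verdict. The new automaton converges on all finite models if there is no visit, and otherwise it fails to stabilize on one of them.
\end{proof}

\subsection{Expressing forgetful automata with fixed points}\label{sec:logic}

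We now remove timing from a stabilizing automaton. (For a convergent automaton, the limit state at the root could serve as $f$ below.)

\begin{lemma}\label{lem:index}
Let $P$ be defined by a forgetful automaton that stabilizes on all models. Then there is a guessable homomorphism $f$ into an algebra $H$ such that $P=f^{-1}(H_P)$ for some $H_P\subseteq H$.
\end{lemma}
\begin{proof}
A \textbf{context} $C$ is a tree with a distinguished leaf, its hole, and $C[T]$ results from replacing the hole by $T$. Let $T\sim T'$ if $C[T]\in P\Leftrightarrow C[T']\in P$ for all $C$. Suppose that one and the same state $r$ is taken in infinitely many rounds divisible by $N$ by the root of $T$, and also by the root of $T'$. We claim that $T\sim T'$. It follows that $\sim$ has at most $|Q|$ classes.

Let $C$ have its hole at depth $d$. Let $U_1,\dots,U_m$ be the subtrees that branch off the path to the hole, with roots at the depths $d_1,\dots,d_m$. Write $g_t(U)$ for the state of the root of a tree $U$. By forgetfulness, for every tree $U$, the state $g_{t+d}(C[U])$ is obtained from $g_t(U)$ and the states $g_{t+d-d_i}(U_i)$ by a function that does not depend on $t$. Choose an infinite set $I$ of multiples of $N$ such that each $g_{t+d-d_i}(U_i)$ has a constant value $q_i$ for $t\in I$. By Lemmas~\ref{lem:late}(a) and~\ref{lem:loop}, there are trees $U_i^*$ with $g_{t+d-d_i}(U_i^*)=q_i$ for \emph{all} large multiples $t$ of $N$. Let $C^*$ result from $C$ by replacing each $U_i$ with $U_i^*$.

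For every $U$ we have $g_{t+d}(C[U])=g_{t+d}(C^*[U])$ for all large $t\in I$. As the automaton stabilizes, $C[U]\in P\Leftrightarrow C^*[U]\in P$. For all large multiples $t$ of $N$, the state $g_{t+d}(C^*[U])$ is a fixed function of $g_t(U)$. The image of $r$ under this function is taken infinitely often by the roots of both $C^*[T]$ and $C^*[T']$. So these two trees have the same eventual verdict, which proves the claim.

Let $H$ be the set of classes and $f(T)$ the class of $T$. Then $P$ is a union of classes. Since contexts compose, $f(a(U_1,\dots,U_m))$ depends only on $a$ and the classes of the $U_i$, and this defines $\eta_a$. Adding a copy of an immediate subtree that already occurs $k$ times changes the state of the root in no round, and so it does not change the class. Thus $\eta_a$ is $k$-bounded. Finally, choose finitely many contexts $C_1,\dots,C_s$ that separate all classes. Let $f_t(T)$ be the class indicated by the verdicts of $C_1[T],\dots,C_s[T]$ in round $t$, or a fixed class if they indicate none. These maps show that $f$ is guessable.
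\end{proof}

Staiger \cite{staiger} proved that an $\omega$-language with finitely many left quotients is regular if it is both $F_\sigma$ and $G_\delta$. The next lemma plays the same role for trees. Its proof uses a cutting argument of the kind found in \cite{bcps}, where the language is assumed to be regular from the start.

For $E\subseteq H\times H$, an \textbf{$E$-map} on a tree is a consistent map into $H\times H$ with all values in $E$. The \textbf{profile} of a tree $T$ is
\[
 \pr(T)=\{(E,e)\mid T\text{ has an $E$-map with the value $e$ at the root}\}.
\]
There are finitely many profiles. Call $h\in H$ \textbf{plausible} for $T$ if $f(U)=h$ for some tree $U$ with $\pr(U)=\pr(T)$.

\begin{lemma}\label{lem:unique}
Let $f$ be a guessable homomorphism into $H$. Let $\rho$ be a consistent map on a tree $T$ such that $\rho(v)$ is plausible for $T_v$ at each node $v$. Then $\rho(v)=f(T_v)$ for all $v$.
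\end{lemma}
\begin{proof}
Let $E=\{(\rho(v),f(T_v))\mid v\text{ is a node of }T\}$. If $e=(e_0,e_1)\in E$ arises at $v$, then $(E,e)\in\pr(T_v)$, and both $e_0$ and $e_1$ are plausible for $T_v$. Hence for each $e\in E$ and $i\in\{0,1\}$ there is a tree $U_{e,i}$ that has an $E$-map with root value $e$ and satisfies $f(U_{e,i})=e_i$.

Fix $e\in E$; we must show that $e_0=e_1$. We construct trees $T^0,T^1,\dots$ and numbers $t_0<t_1<\cdots$ such that $T^n$ has an $E$-map with root value $e$, and
\[
 f_{t_n}(T^n)=f(T^n)=e_{n\bmod 2},\qquad T^{n+1}_{\leq t_n}=T^n_{\leq t_n}.
\]
Start with $T^0=U_{e,0}$. Given $T^n$ and its $E$-map $\sigma$, choose $t_n$ by guessability, and let $i=(n+1)\bmod2$. Obtain $T^{n+1}$ by replacing the subtree at each node $u$ of depth $t_n+1$ with $U_{\sigma(u),i}$. The $E$-maps of the new subtrees fit together with $\sigma$ into an $E$-map on $T^{n+1}$. At depth $t_n+1$, the values of $f$ agree with coordinate $i$ of $\sigma$. As $\sigma$ is consistent and $f$ is a homomorphism, they agree at all smaller depths too. Thus $f(T^{n+1})=e_i$.

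The union $T^\omega$ of the prefixes $T^n_{\leq t_n}$ is a tree with $f_{t_n}(T^\omega)=e_{n\bmod2}$ for all $n$. Since $f_t(T^\omega)$ is eventually constant, $e_0=e_1$.
\end{proof}

For the translation back into automata, consider an $\AF_2$-system with variables $\cY$. We may assume that the $\AF_1$-properties it uses are defined by the variables $\cX$ of a single system. Let $x(v)\subseteq\cX$ and $y(v)\subseteq\cY$ be the two least fixed points at a node $v$, with approximants $x^s(v)$ and $y^s(v)$.

\begin{lemma}\label{lem:prune}
Let $\cK$ be as in Theorem~\ref{thm:main}, and let $Y^+,Y^-\in\cY$ define $P$ and its complement over $\cK$. Then $P$ is defined by a forgetful automaton that stabilizes on $\cK$. If no set $y(v)$ occurring in $\cK$ properly contains another one, then the automaton converges on $\cK$.
\end{lemma}
\begin{proof}
Let $\alpha_a$ and $\beta_{a,x}$, for $x\subseteq\cX$, be the monotone functions induced by the two systems. Define
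\[
 \gamma_a(\ms{(x_1,y_1),\dots,(x_r,y_r)})=\bigl(x,\ \beta_{a,x}(\ms{y_1,\dots,y_r})\bigr),
 \quad\text{where }x=\alpha_a(\ms{x_1,\dots,x_r}).
\]
Let $K_a$ be the set of pairs $(x(v),y(v))$ at nodes with the label $a$ in models from $\cK$, and let $K=\bigcup_aK_a$. The set $K$ is closed under each $\gamma_a$, as we can put a new node above disjoint copies of models. For $S\subseteq K$, let $\min S$ consist of the pairs in $S$ whose first coordinate is minimal under inclusion among the first coordinates in $S$. The states of the automaton are the non-empty subsets of $K$, and
\[
 \pi(a)=\min K_a,\qquad\delta_a(\mm)=\min\gamma_a^+(\mm).
\]
The automaton is bounded by Lemma~\ref{lem:power}. A state is in $F$ if $Y^+\in y$ for all of its pairs $(x,y)$.

Consider a model in $\cK$. Induction on $t$ and the monotonicity of $\alpha_a$ show that every pair $(x,y)\in g_t(v)$ satisfies $x\supseteq x^t(v)$, and that some pair in $g_t(v)$ satisfies $x\subseteq x(v)$. For large $t$ we have $x^t(v)=x(v)$. By minimality, all pairs in $g_t(v)$ then have the first coordinate $x(v)$.

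Next we show by induction on $s$ that, for each $v$ and all large $t$, every $(x,y)\in g_t(v)$ satisfies $y\supseteq y^s(v)$. This is trivial for $s=0$. For large $t$, each pair in $g_{t+1}(v)$ has the first coordinate $x(v)$, so its second coordinate is obtained by $\beta_{V(v),x(v)}$ from second coordinates held by the successors. There are finitely many successors and $\beta_{V(v),x(v)}$ is monotone, which gives the induction step.

So for large $t$, all pairs in $g_t(v)$ have the form $(x(v),y)$ with $y\supseteq y(v)$. Both $y$ and $y(v)$ contain exactly one of $Y^+$ and $Y^-$, because the pairs lie in $K$. Hence the verdict is eventually correct. Under the additional assumption we get $y=y(v)$, and the state is eventually $\{(x(v),y(v))\}$.
\end{proof}

We can now conclude the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (1) implies (2), and (3) implies (2) by Lemma~\ref{lem:prune}. Assume (2). By Theorem~\ref{thm:gap} the automaton stabilizes on all models, so we may take $\cK$ to be the class of all models. Let $f$, $H$ and $H_P$ be as in Lemma~\ref{lem:index}.

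Apply Lemma~\ref{lem:avoid} to the algebra $H\times H$, with $\Theta_e=\bot$ for $e\in E$ and $\Theta_e=\top$ otherwise. This shows that each property $(E,e)\notin\pr(T)$ is in $\AF_1$. Whether $h$ is plausible for $T$ depends only on $\pr(T)$. Hence
\[
 \Theta_h=\{T\mid h\text{ is not plausible for }T\}
\]
is a Boolean combination of $\AF_1$-properties. A second application of Lemma~\ref{lem:avoid}, to $H$ and these sets, gives an $\AF_2$-system with variables $Y_h$. The map $v\mapsto f(T_v)$ avoids $\Theta$, and by Lemma~\ref{lem:unique} it is the only consistent map that does. Therefore $Y_h$ defines the property $f(T)\neq h$.

Add a variable $Y^+$ whose right-hand side is the conjunction of the right-hand sides of the $Y_h$ with $h\notin H_P$. Add $Y^-$ in the same way for $h\in H_P$. These variables define $P$ and its complement, which gives (3). Furthermore, each set $y(v)$ omits exactly one of the variables $Y_h$ and is determined by that variable. So none of these sets properly contains another, and Lemma~\ref{lem:prune} gives (1).
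\end{proof}

If the automaton is $1$-bounded, as in \cite{bonet}, then the formulae need no counting. Indeed, replace each node by $b$ copies, and each edge by all edges between the respective copies. This does not affect the run, and for $1\leq j\leq b$ it turns $\Diamond_{\geq j}$ and $\Box_{<j}$ into the ordinary $\Diamond$ and $\Box$.

\subsection{Carefree automata}\label{sec:carefree}

The characterization of carefree automata combines Lemma~\ref{lem:avoid} with Hausdorff's chain of closures; see \cite{kechris} for the latter and \cite{bcps} for the difference hierarchy of regular tree languages.

\begin{proof}[Proof of Theorem~\ref{thm:carefree}]
The approximants $x^t(v)$ of a system are the states of a forgetful automaton. As they increase, this automaton is carefree. By the choice of $F$, it can define any Boolean combination of the variables.

For the converse, call a set of trees \textbf{recognizable} if it has the form $f^{-1}(H')$ for a homomorphism $f$ into an algebra $H\supseteq H'$. Recognizable sets are closed under Boolean operations, by taking products of algebras. They include the $\AF_1$-properties, where $f$ gives the least fixed point at the root. They also include the property $P$ defined by a carefree automaton, where $f$ gives the limit state of the root.

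Let $\cl(L)$ be the set of trees $T$ such that, for each $t$, some tree in $L$ has the same $t$-prefix as $T$. Suppose that $L=f^{-1}(H')$, where we may take $f$ to be surjective. Then $T\in\cl(L)$ if and only if $T$ has a consistent map with root value in $H'$. Indeed, given such a map $\rho$, we can replace the subtree at each node $u$ of depth $t+1$ by a tree in $f^{-1}(\rho(u))$. Conversely, a tree in $L$ with the prefix $T_{\leq t}$ gives a map on $T_{\leq t}$ that has its root value in $H'$ and is consistent at all depths less than $t$, and K\H{o}nig's lemma yields a consistent map on $T$. By Lemma~\ref{lem:avoid} with all $\Theta_h=\bot$, the complement of $\cl(L)$ is therefore in $\AF_1$.

Let $P_i$ be $P$ for odd $i$ and the complement of $P$ for even $i$. Let $D_0$ be the set of all trees and $D_i=\cl(D_{i-1}\cap P_i)$. These sets decrease, and by induction their complements are in $\AF_1$. We claim that for each $T\in D_i$ and each $t$, some tree with the prefix $T_{\leq t}$ has rounds $t<t_i<\dots<t_1$ such that the verdict of its root in round $t_j$ indicates $P_j$. For the induction step, take $T'\in D_{i-1}\cap P_i$ with the prefix $T_{\leq t}$, and a round $t_i>t$ in which the verdict on $T'$ is correct. Then apply the induction hypothesis to $T'$ and $t_i$.

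A carefree automaton changes its state at most $|Q|-1$ times at each node, so $D_{|Q|+1}=\emptyset$. No tree in $D_{i-1}\setminus D_i$ belongs to $P_i$. Hence $P$ is the union of the sets $D_{i-1}\setminus D_i$ with $i\leq|Q|+1$ even.
\end{proof}

\begin{proposition}\label{prop:sep}
The following hold over finite models, and hence also over all models.
\begin{enumerate}
\item Some convergent forgetful automaton is not equivalent to any carefree automaton.
\item The $\MSO$-property ``a $p$-node is reachable from every reachable node'' is not defined by any stabilizing forgetful automaton.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) We use the proposition symbols $p$ and $s$ and the values $0$, $1$ and $\bot$. A node without $s$ has the value $1$ if it satisfies $p$ or, after round $0$, sees a successor without $s$ whose value is $1$. Otherwise its value is $0$. A node with $s$ has the value $\bot$ in round $0$ and whenever it sees $\bot$. Otherwise its value is $1$ if it sees exactly one $1$, and $0$ if not. The verdict is positive for the value $1$. In a finite model, the values of nodes without $s$ can only increase. A node that starts an infinite walk of $s$-nodes keeps the value $\bot$. The remaining nodes converge by induction on the length of the longest walk of $s$-nodes from them.

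Take a path of $r$ nodes with $s$, and give each of them an extra unlabeled successor with a self-loop. Run any automaton that defines the same property until the verdict of the first node is correct, say in round $t$. Then replace one of the self-loops by an unlabeled path longer than $t$ that leads to a $p$-node without $s$. This preserves the run at the first node up to round $t$, but reverses the correct verdict. By repeating this step we force $r$ changes of the verdict. For $r\geq|Q|$, the automaton is not carefree.

(2) Every finite word of labels can be continued by $\{p\}^\omega$ to a path with the property, and by $\emptyset^\omega$ to a path without it. Both paths are unravelings of finite models. We alternate between the two continuations, following each one until the verdict of the root is correct for it. This gives an infinite path on which the automaton does not stabilize, contradicting Theorem~\ref{thm:gap}.
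\end{proof}

We end with a short discussion of the assumptions. None of them can be dropped if the property is to stay within $\MSO$. We use the standard fact that $\MSO$ cannot test whether two disjoint paths, or two disjoint cycles of prime length, attached to a common root are equally long: for each quantifier rank, such components have only finitely many types.

Consider first the forgetful automaton in which a node starts in the state $1$ if and only if it satisfies $p$, and later is in the state $1$ if and only if it sees the state $1$. Let the root have edges into two cycles of prime lengths $\ell$ and $\ell'$. Let $p$ fail only at the entry node of the first cycle and at the successor of the entry node of the second. By the Chinese remainder theorem, the root eventually stays in the state $1$ if and only if $\ell=\ell'$. So fixed point acceptance without a guarantee of stabilization leads outside $\MSO$. Next consider the property that the nearest $p$-node and the nearest $q$-node are at the same finite distance. A convergent bounded $\FCMPA$ defines it by remembering whether two signals arrived in the same round. A convergent forgetful network over the reals defines it by storing the two distances found so far.

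The recurrence test also settles equivalence. If two stabilizing forgetful automata define different properties, then their product has a recurrent state in which the two verdicts differ. This can be decided, and such a state recurs in a model of computable size. Thus two convergent forgetful $\GNNF$s that agree on all graphs up to that size agree on all graphs.

\section{Conclusion}

We have shown that forgetful graph neural networks over floats that converge on all finite directed graphs define exactly the properties that are in $\AF_2$ together with their complements, and that carefree ones define exactly the Boolean combinations of $\AF_1$-properties. Convergence of such networks is decidable, takes at most linearly many rounds, and carries over to infinite graphs. The constant in the linear bound depends on the network, and we have not tried to optimize it. The models built in Lemma~\ref{lem:loop} are directed, so the results do not cover networks that are only required to converge on undirected graphs.

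\end{document}
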